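# Collision-Free Formation Control of Multiple Rigid Bodies with Near-Minimal Sensing Range under a Graph Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a team of equal spherical bodies of radius $r$ in free 3D space can reach a desired formation with no collision between any two bodies and no loss of any link. Give each link a length $\Lambda_k$ that bounds its initial and desired lengths. By volume, $O(x^3)$ agents lie within graph distance $xr$ of any agent. We prove that, if this number is $O(x^3/\ln^\alpha x)$ with $\alpha>12$, then the sensing range $(1+\epsilon)\Lambda_k+Cr$ suffices for every $\epsilon>0$. The constant $C$ depends only on $\epsilon$ and the growth bound, and not on the number of agents. Both formations may be packed arbitrarily densely, and every graph qualifies when one of them is planar. The motion is planned off-line and is executed with prescribed performance by model-free feedback from each agent's own state. We also prove that the growth condition is sharp up to the exponent of the logarithm: for $\alpha<1$, no fixed multiple of $\Lambda_k$ suffices in general, whatever the controller.

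## 1. Introduction

A formation controller for physical robots must bring the team to a desired shape, keep the bodies apart, and keep neighbors within sensing range (Ji and Egerstedt, 2007; Oh et al., 2015). The last two requirements conflict. Moving all agents along straight lines preserves every link, but may compress the team into a small volume. Spreading the team out makes room, but breaks links.

Nikou et al. (2016) combined these requirements with prescribed performance for rigid bodies with unknown dynamics. Their graph is a tree, and they exclude collisions only between initial neighbors, leaving the other pairs as an open problem. Later work treats trees in $SE(3)$ (Verginis et al., 2019), minimally and infinitesimally rigid formations with small initial errors (Mehdifar et al., 2020), and higher-order agents on trees and minimally rigid graphs (Schaa et al., 2026). Purswani et al. (2026) certify safety and connectivity along a planned transition, provided that the plan itself has suitable margins.

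Motion planning addresses related existence questions. Demaine et al. (2019) reconfigure labeled robots efficiently, without connectivity constraints. Fekete et al. (2022) keep a grid swarm connected as a whole, but let its links change. Any two configurations in $\mathbb R^3$ can be joined with all distances varying monotonically if the motion may use $\mathbb R^6$ (see Bezdek and Connelly, 2002). None of these results says whether a large team in $\mathbb R^3$ can reach a feasible formation without collisions while keeping all of its links.

This paper gives an answer in terms of the growth of the graph. The bodies are spheres of a common radius $r$, and link $k$ has a length $\Lambda_k$ that bounds its initial and desired lengths. Suppose that at most $Ax^3/\ln^\alpha x$ other agents lie within graph distance $xr$ of each agent, for all $x\ge2$. For $\alpha=0$, feasibility already implies such a bound.

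- If $\alpha>12$, the formation can be reached with the sensing range $(1+\epsilon)\Lambda_k+C(\epsilon,A,\alpha)r$ (Theorem 1). The factor $1+\epsilon$ cannot be replaced by one below $1$. The result covers every graph if the team starts on a flat floor (Corollary 1).
- If $\alpha<1$, then for every $\kappa$ some feasible formation cannot be reached with the range $\kappa\Lambda_k$ by any continuous motion (Theorem 2).

The reference motion in Theorem 1 is computed off-line from both formations. Only the feedback is decentralized.

We perturb the straight-line motion at every spatial scale. Each perturbation is almost constant across links and almost uniformly distributed for each agent, so it removes congestion with little increase in link length or density. Repeated refinement by the local lemma, with summable losses, comes from the packet routing method of Leighton et al. (1994). Krauthgamer and Lee (2007) used the local lemma to embed graphs of polynomial growth in lattices. Maxima of randomly shifted distances appear in Miller et al. (2013).

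Section 2 collects the tools and Section 3 states the problem. Section 4 proves the positive result, Section 5 gives the negative one, and Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1 Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The closed ball with center $y$ and radius $R$ is $\mathcal B(y,R)$, and $\mathbf 1$ is a vector of ones. Cubes and boxes are closed and axis-parallel, and $\lfloor\cdot\rfloor$ acts on each coordinate. A configuration is *$\delta$-separated* if all its pairwise distances are at least $\delta$. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.2 Sphere Packing

Hales (2005) proved that packings of equal balls in $\mathbb R^3$ have density at most $\pi/\sqrt{18}$. Repeating a box periodically, with gaps of width $1$, gives the following form of this theorem.

**Lemma 1.** A $1$-separated configuration has at most $\sqrt2(b_1+1)(b_2+1)(b_3+1)$ points in a box with sides $b_1,b_2,b_3$.

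### 2.3 Probabilistic Tools

**Lemma 2** (Lovász local lemma; see Alon and Spencer, 2016). Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose that each event has probability at most $P$ and shares variables with at most $\Delta$ others. If $eP(\Delta+1)\le1$, then with positive probability none occurs.

**Lemma 3** (cf. Janson, 2004). Let $Z$ be a sum of indicators that can be split into $b$ classes, each consisting of mutually independent variables. If $\mathbb EZ\le\mu$ and $0<\eta\le1$, then
$$\mathbb P\big(Z\ge(1+\eta)\mu\big)\le \exp\big(-\eta^2\mu/(3b)\big).$$

*Proof.* Hölder's inequality over the classes gives $\mathbb E(1+\eta)^{Z/b}\le e^{\eta\mu/b}$. Apply Markov's inequality and $(1+\eta)\ln(1+\eta)-\eta\ge\eta^2/3$. ∎

### 2.4 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Each link $k=\{i,j\}\in\mathcal E$ is assigned a length $\Lambda_k>0$. The shortest-path metric for these lengths is $d_{\mathcal G}$.

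## 3. Problem Formulation

### 3.1 System Model

Agent $i$ is a ball of radius $r$ in an obstacle-free workspace $\mathbb R^3$. Its pose is $x_i=(p_i,q_i)$, where $p_i\in\mathbb R^3$ is its center and $q_i\in\mathbb R^3$ contains its Euler angles. Following Nikou et al. (2016), we take
$$\dot x_i=J(x_i)v_i,\qquad M_i(x_i)\dot v_i+f_i(x_i,v_i,t)=u_i. \tag{1}$$

The known kinematic matrix $J$ is smooth and invertible while the pitch angle lies in $(-\pi/2,\pi/2)$. The inertia $M_i$ is continuous and positive definite. The term $f_i$ collects Coriolis forces, gravity and disturbances. It is continuous, and bounded uniformly in $t$ on compact sets of $(x_i,v_i)$. Neither $M_i$ nor $f_i$ is known.

Each agent measures its own $x_i$ and $v_i$, has access to a common clock, and has a sensing range $s_i$. For a link $k=\{i,j\}$, put $d_{k,\mathrm{con}}=\min\{s_i,s_j\}$.

### 3.2 Problem Statement

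The desired formation is given by poses $(p_i^*,q_i^*)$, with desired distances $d_{k,\mathrm{des}}=\|p_i^*-p_j^*\|$.

**Assumption 1** (feasibility). In both the initial and the desired configuration, all pairwise distances exceed $2r$, each link $k$ has length at most $\Lambda_k$, and all pitch angles lie in $(-\pi/2,\pi/2)$.

Assumption 1 implies that $\|p_i-p_j\|\le d_{\mathcal G}(i,j)$ in both configurations. By volume, at most $(x+1)^3$ agents lie within graph distance $xr$ of any agent. The next assumption strengthens this bound by a logarithmic factor.

**Assumption 2** (growth, with parameters $A,\alpha$). For all $i\in\mathcal V$ and $x\ge2$,
$$\big|\{j\ne i:\ d_{\mathcal G}(i,j)\le xr\}\big|\le \frac{Ax^3}{\ln^\alpha x}.$$

For $k=\{i,j\}$ with $i<j$, define the errors and constants
$$e_k^p=\|p_i-p_j\|^2-d_{k,\mathrm{des}}^2,\qquad e_k^q=(q_i-q_j)-(q_i^*-q_j^*),$$
$$C_{k,\mathrm{col}}=d_{k,\mathrm{des}}^2-4r^2,\qquad C_{k,\mathrm{con}}=d_{k,\mathrm{con}}^2-d_{k,\mathrm{des}}^2.$$
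The designer specifies performance functions $\rho_k^p,\rho_k^q$. They are continuous and nonincreasing, have positive limits, and satisfy $\rho_k^p(0)=1$ and $\rho_k^q(0)>\|e_k^q(0)\|_\infty$.

**Problem 1.** Find bounded inputs, computed without knowledge of $M_i$ and $f_i$, such that for all $t\ge0$:

1. $\|p_i-p_j\|>2r$ for all pairs $i\ne j$;
2. $\|p_i-p_j\|<d_{k,\mathrm{con}}$ for every link $k=\{i,j\}$;
3. $-C_{k,\mathrm{col}}\rho_k^p<e_k^p<C_{k,\mathrm{con}}\rho_k^p$ and $\|e_k^q\|_\infty<\rho_k^q$ for every link $k$.

## 4. Problem Solution

In this section, Assumptions 1 and 2 hold with $\alpha>12$. The unit of length is the smaller of $4r$ and the least pairwise distance in $p(0)$ and $p^*$. Both configurations are then $1$-separated, and $2r<1\le4r$.

### 4.1 Route Derivation

We first construct routes along which agents may still collide, but whose density at a fixed scale barely exceeds the packing density.

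**Lemma 4.** Let $0<\epsilon\le1/4$. For every $a_0$ that is sufficiently large in terms of $\epsilon,A,\alpha$, there are an integer $S$ and paths $y_i:[0,S]\to\mathbb R^3$ from $p_i(0)$ to $p_i^*$ such that:

- (a) each $y_i$ is $2$-Lipschitz in the maximum norm;
- (b) $\|y_i(\tau)-y_j(\tau)\|\le(1+\epsilon)\Lambda_k$ for every link $k=\{i,j\}$ and every $\tau$;
- (c) for every $\tau$, each cube of side $a_0$ contains $y_i(\tau)$ for at most $\sqrt2(1+\epsilon)a_0^3$ agents $i$.

*Proof.* **Scales.** Put
$$\gamma=(\alpha-12)/9,\qquad a_l=2^la_0,\qquad \eta_l=(\ln a_l)^{-1-\gamma}.$$
For large $a_0$ we have $\sum_{l\ge1}\eta_l\le\epsilon/20$. Choose $K\ge1$ with $a_K^3\ge N$, and define
$$D_K=\sqrt2,\qquad D_{l-1}=(1+10\eta_l)D_l .$$
Then $\sqrt2\le D_l\le\sqrt2(1+\epsilon)<2$ for $0\le l\le K$.

Let $y^K$ be the following motion. It rests at $p(0)$ for a time of at least $2a_K/\eta_K$, interpolates linearly to $p^*$ with all speeds at most $1$, and rests there for the same time. Choose its total duration $S$ to be an integer. By convexity, link $k$ has length at most $\Lambda_k$ throughout.

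For $l=K,\dots,1$ we will define
$$y_i^{l-1}(\tau)=y_i^l(\tau)+\lambda_l(\tau)W_l(i,\tau),\qquad W_l(i,\tau)\in[0,a_l]^3. \tag{2}$$
Here $\lambda_l(\tau)$ is the number $(\eta_l/a_l)\min\{\tau,S-\tau\}-1$, clipped to $[0,1]$. It vanishes at both ends, so the endpoints are preserved. Since $a_{l+1}/\eta_{l+1}\ge2a_l/\eta_l$, all higher levels are switched off when $\lambda_l<1$. Thus
$$\lambda_l(\tau)<1\quad\Longrightarrow\quad y^l(\tau)\in\{p(0),p^*\}. \tag{3}$$

We maintain the following property, which holds trivially for $l=K$:

$(I_l)$ At all times, each cube of side $a_l$ contains $y_i^l(\tau)$ for at most $D_la_l^3$ agents.

**The perturbation.** Assume $(I_l)$. Write $a=a_l$ and $\eta=\eta_l$, and put
$$H=10\ln a,\qquad \beta=\eta^2/a,\qquad R=2H/\beta .$$
Give $\mathcal V\times[0,S]$ the metric $d_{\mathcal G}(i,j)+|\tau-m|$, and call its points with integer time *sites*. Attach to each site $(j,m)$ an independent variable $\chi_{j,m}$ with the Gumbel distribution function $\exp(-e^{-x})$. Let $\bar\chi_{j,m}$ be this variable clipped to $[-H,H]$, and set
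$$\Theta(i,\tau)=\max_{(j,m)}\big\{\bar\chi_{j,m}-\beta\big(d_{\mathcal G}(i,j)+|\tau-m|\big)\big\}.$$
The three coordinates of $W_l$ are independent copies of the field
$$2a\,\operatorname{dist}\big(\Theta(i,\tau)/\eta,\ \mathbb Z\big).$$

For every outcome, $\Theta$ is $\beta$-Lipschitz, so each coordinate of $W_l$ is $2\eta$-Lipschitz. Level $l$ therefore adds at most $2\sqrt3\,\eta_l\Lambda_k$ to the length of link $k$. Together with the variation of $\lambda_l$, it adds at most $3\eta_l$ to the speed in each coordinate. Summing over the levels proves (a) and (b) for all the motions in (2).

**Its distribution.** Let $b$ be the largest number of agents in a $d_{\mathcal G}$-ball of radius $2R$. Assumption 2 gives
$$b\le CR^3/\ln^\alpha a\le Ca^3\eta^{-6}(\ln a)^{3-\alpha}, \tag{4}$$
where $C$ depends only on $A,\alpha$.

At an integer time $\tau$, the site $(i,\tau)$ contributes at least $-H$ to $\Theta(i,\tau)$. Sites at distance greater than $R$ contribute less than $-H$. Hence $W_l(i,\tau)$ depends only on the sites within distance $R$. There are at most $b(2R+1)\le a^5$ of these when $a_0$ is large.

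The probability that some variable at these sites is clipped is at most $3a^5\cdot2e^{-H}=6a^{-5}$. Without clipping, the maximum over these sites is a translated Gumbel variable, as one sees by multiplying distribution functions. Its density $g$ is unimodal and bounded by $1$, so
$$\eta\sum_{n\in\mathbb Z}g(x+n\eta)\le1+2\eta\qquad\text{for all }x.$$
After division by $\eta$, its fractional part therefore has density at most $1+2\eta$. Let $U$ be uniform on $[0,a]^3$. It follows that, for every Borel set $F$,
$$\mathbb P\big(W_l(i,\tau)\in F\big)\le(1+2\eta)^3\,\mathbb P(U\in F)+6a^{-5}. \tag{5}$$

**One test.** A *test* consists of an integer time $\tau$ and a cube $Q$ of side $a/2+3$ whose lowest corner is an integer point. Let $Z$ count the agents with $y_i^{l-1}(\tau)\in Q$. Only agents with $y_i^l(\tau)\in Q-[0,a]^3$ can contribute. Call them *relevant*. By $(I_l)$, there are at most $16a^3$ of them.

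If $\lambda_l(\tau)=1$, then $(I_l)$ gives
$$\sum_i\mathbb P\big(y_i^l(\tau)+U\in Q\big)=a^{-3}\int_Q\big|\{i:y_i^l(\tau)\in z-[0,a]^3\}\big|\,dz\le D_l(a/2+3)^3 .$$
If $\lambda_l(\tau)<1$, then (3) and Lemma 1, applied for each value of $U$, give
$$\sum_i\mathbb P\big(y_i^l(\tau)+\lambda_l(\tau)U\in Q\big)\le\sqrt2(a/2+4)^3 .$$
Now sum (5) over the relevant agents. Since $1/a=o(\eta)$, in both cases and for large $a_0$,
$$\mathbb EZ\le\mu:=(1+8\eta)D_l(a/2)^3 .$$

A greedy coloring splits the agents into $b$ classes, with mutual graph distances greater than $2R$ in each class. The indicators in a class depend on disjoint sets of sites, so they are mutually independent. Say that the test *fails* if $Z\ge(1+\eta)\mu$. By Lemma 3 and (4), this has probability at most
$$\exp\big(-c\,\eta^8(\ln a)^{\alpha-3}\big)=\exp\big(-c(\ln a)^{1+\gamma}\big). \tag{6}$$

**All tests.** Only finitely many tests have relevant agents. Each test depends on at most $16a^8$ sites. Each site influences at most $a^5$ pairs $(i,\tau)$, and each pair is relevant to at most $Ca^3$ tests. Thus a test shares variables with at most $Ca^{16}$ others.

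The bound (6) decays faster than every power of $a$. For large $a_0$, Lemma 2 provides an outcome in which no test fails. We fix this outcome.

By (a), the agents in any cube of side $a/2$ at any time all lie in one test cube at the nearest integer time. Their number is at most $(1+\eta)\mu\le D_{l-1}a_{l-1}^3$. This proves $(I_{l-1})$.

None of the requirements on $a_0$ involved $N$, $K$ or $S$. Taking $y=y^0$ completes the proof. ∎

### 4.2 Reference Trajectories

We next turn the density bound into collision avoidance. The agents are stored in close-packed racks, separated by corridors of constant width.

**Lemma 5.** Let $0<\epsilon\le1/4$. There is a piecewise linear motion from $p(0)$ to $p^*$ that is $1$-separated throughout, and along which link $k$ has length at most $(1+4\epsilon)\Lambda_k+C(\epsilon,A,\alpha)$.

*Proof.* Take the routes of Lemma 4 and put
$$\ell=a_0-4,\qquad w=\lceil(1+\epsilon)a_0\rceil,\qquad w'=w+20 .$$
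Fix $a_0$ so large that $w'/\ell\le1+2\epsilon$. The *cell* of agent $i$ at the integer time $m$ is $z_i(m)=\lfloor y_i(m)/\ell\rfloor$. It changes by at most one in each coordinate per step.

The agents whose cell is $z$ at time $m$ or at time $m+1$ all lie, at time $m$, in a cube of side $\ell+4=a_0$. Hence
$$\big|\{i:\ z_i(m)=z\ \text{or}\ z_i(m+1)=z\}\big|\le\sqrt2\,w^3. \tag{7}$$

A *rack* consists of horizontal layers at heights $n/\sqrt2-3$, for $n=0,\dots,\lfloor\sqrt2w\rfloor$. Each layer has the $w^2$ *slots* $\{0,\dots,w-1\}^2$, shifted by $(\frac12,\frac12)$ when $n$ is odd. The slots are $1$-separated, and there are more than $\sqrt2w^3$ of them. Number them layer by layer from below.

Cell $z$ owns a rack translated by $w'z$. The *corridor* is the complement of the union of the sets $w'z+(-5,w+5)^3$. It is connected and has distance at least $1$ from every box $w'z+[-4,w+4]^3$.

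**Spreading.** Translate each agent by $\lambda(w'-\ell)z_i(0)$, with $\lambda$ increasing from $0$ to $1$. The floor function is monotone, so no coordinate difference decreases in absolute value. The agents of cell $z$ end in $w'z+[0,\ell]^3$.

**Stacking.** In each cell, order the agents by their heights $h_1\le h_2\le\cdots$ relative to $w'z$. Lemma 1 gives $j\le\sqrt2w^2(h_j+1)$. Therefore slot $j$ has height at most $h_j-2$.

In this order, agent $j$ descends by $1$, moves horizontally to the point above slot $j$, and descends into it. The first descent increases its distance from the waiting agents and keeps it at least $1$ above the stacked ones. The horizontal move has vertical clearance at least $1$ from both groups. During the last descent, it stays at least $1$ below the waiting agents, and its distance from each stacked agent decreases to a final value of at least $1$.

**Transfers.** An agent at height $h$ in a rack can be removed as follows:

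1. Raise by $2$ all agents of that rack that are higher than $h$.
2. Raise the chosen agent by $1$.
3. Slide it horizontally to the corridor.
4. Lower the other agents again.

The first two moves preserve $1$-separation. The third has vertical clearance at least $1$ from all agents of the rack. The other agents stay in $w'z+[-4,w+4]^3$, so the fourth move is also safe. The reverse procedure inserts an agent into any vacant slot.

For $m=0,\dots,S-1$, treat one at a time the agents with $z_i(m+1)\ne z_i(m)$. Remove the agent, move it along the corridor to the adjacent destination rack, and insert it. By (7), a vacant slot is always available.

**Completion.** All agents are now in the racks of their final cells. Every rack has a spare slot, so removals and insertions can arrange its agents arbitrarily. Produce the arrangement that spreading and stacking would produce from $p^*$. Then run those two stages backwards.

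**Link lengths.** During spreading, agent $i$ is within $Cw'$ of $\big(1+\lambda(w'/\ell-1)\big)p_i(0)$. The same holds with $p_i^*$ during the reversed spreading. At all other times, every agent is within $Cw'$ of $(w'/\ell)y_i(m)$, for a common $m$. Thus link $k$ has length at most
$$(1+2\epsilon)(1+\epsilon)\Lambda_k+Cw'\le(1+4\epsilon)\Lambda_k+Cw' . \qquad ∎$$

### 4.3 Control Design

Suppose that every $d_{k,\mathrm{con}}$ strictly exceeds the bound in Lemma 5.

**Step I.** Run the motion of Lemma 5 on an interval $[0,T]$, and interpolate the Euler angles linearly from $q_i(0)$ to $q_i^*$ on the same interval. Keep the poses constant afterwards. This defines Lipschitz references $x_{i,\mathrm{ref}}$.

Along these references, $e_k^p$ stays in a compact subset of $(-C_{k,\mathrm{col}},C_{k,\mathrm{con}})$ that does not depend on $T$. Also $\|e_k^q\|_\infty\le\|e_k^q(0)\|_\infty$, and both errors vanish for $t\ge T$. For small $T$, the references therefore satisfy all inequalities of Problem 1 with a uniform positive slack.

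Fix such a $T$. Choose $\bar\rho>0$ so that these inequalities hold, and the pitch angles lie in $(-\pi/2,\pi/2)$, whenever $\|x_i-x_{i,\mathrm{ref}}(t)\|\le\bar\rho$ for all $i$.

**Step II.** We track the references by the approximation-free method of Bechlioulis and Rovithakis (2014). Choose $\rho_i^v>\|v_i(0)\|$ and any gain $k_i>0$, and set
$$\xi_i=\frac{x_i-x_{i,\mathrm{ref}}}{\bar\rho},\qquad v_{i,\mathrm{des}}=-\frac{J^{-1}(x_i)\,\xi_i}{1-\|\xi_i\|^2}, \tag{8}$$
$$\xi_i^v=\frac{v_i-v_{i,\mathrm{des}}}{\rho_i^v},\qquad u_i=-\frac{k_i\,\xi_i^v}{1-\|\xi_i^v\|^2}. \tag{9}$$

### 4.4 Stability Analysis

**Theorem 1.** For all $\epsilon>0$, $A>0$ and $\alpha>12$ there is a constant $C=C(\epsilon,A,\alpha)$ with the following property. Consider any number of agents (1) satisfying Assumptions 1 and 2, and suppose that
$$d_{k,\mathrm{con}}\ge(1+\epsilon)\Lambda_k+Cr\qquad\text{for every link }k. \tag{10}$$
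Then, for all performance functions as in Section 3.2, the protocol (8)–(9) solves Problem 1. Every maximal closed-loop solution is defined for all $t\ge0$, and all signals are bounded.

*Proof.* Apply Lemma 5 with $\min\{\epsilon,1\}/4$. Since $r\ge1/4$ in our units, (10) with a suitable $C$ permits Step I. It remains to show that the tracking errors stay below $\bar\rho$ with bounded signals.

**Phase A.** Initially $\xi_i=0$ and $\|\xi_i^v\|<1$. The closed-loop vector field is continuous on the open set where $\|\xi_i\|<1$ and $\|\xi_i^v\|<1$ for all $i$. Maximal solutions in this set therefore exist. Consider one, defined on $[0,t_{\max})$.

**Phase B.** The poses remain in a fixed compact set on which $J$ is smooth and invertible. For almost all $t$,
$$\frac{\bar\rho}{2}\frac{d}{dt}\|\xi_i\|^2=\xi_i^\top\big(Jv_{i,\mathrm{des}}+\rho_i^vJ\xi_i^v-\dot x_{i,\mathrm{ref}}\big)\le-\frac{\|\xi_i\|^2}{1-\|\xi_i\|^2}+B_1,$$
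where $B_1$ is independent of $t_{\max}$. Hence $\|\xi_i\|$ stays below a constant smaller than $1$. It follows that $v_{i,\mathrm{des}}$, $v_i$, $\dot\xi_i$, $\dot v_{i,\mathrm{des}}$ and $f_i$ are bounded.

Let $m_i>0$ bound the eigenvalues of $M_i^{-1}$ from below on the compact set of poses. Then
$$\frac{\rho_i^v}{2}\frac{d}{dt}\|\xi_i^v\|^2\le-\frac{k_im_i\|\xi_i^v\|^2}{1-\|\xi_i^v\|^2}+B_2,$$
where $B_2$ is independent of $t_{\max}$. Thus $\|\xi_i^v\|$ also stays below a constant smaller than $1$, and $u_i$ is bounded. The solution is bounded and stays away from the boundary of its domain, so $t_{\max}=\infty$. The choice of $\bar\rho$ gives the three requirements. ∎

**Corollary 1.** Under Assumption 1, Problem 1 is solvable with the ranges (10) in each of the following cases.

- (a) One of $p(0),p^*$ lies in a plane. The graph is arbitrary and $C=C(\epsilon)$.
- (b) For some $\beta<3$ and all $n\ge1$, at most $A_0n^\beta$ agents lie within $n$ hops of any agent. Both configurations are arbitrary and $C=C(\epsilon,A_0,\beta)$.
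- (c) One of $p(0),p^*$ is $r(\ln N)^{13/3}$-separated. The graph is arbitrary and $C=C(\epsilon)$.

*Proof.* We verify Assumption 2 with $\alpha=13$. In case (a), comparing areas bounds its left side by $(x+1)^2$. In case (b), every $\Lambda_k$ exceeds $2r$, so the left side is at most $A_0x^\beta$. In case (c), comparing volumes bounds it by $\min\{N,27x^3/\ln^{13}N\}$. Use the second term for $x\le N$ and the first for $x>N$. ∎

**Remark 1.** Case (a) applies to the complete graph. A planar packing of equal balls can therefore be moved to any packing in space, with any labeling, so that no pairwise distance ever exceeds $1+\epsilon$ times the larger of its end values, plus $C(\epsilon)r$.

**Remark 2.** No clearance beyond strict separation is required of either formation. This is why Lemma 4 must bound the density within a factor $1+\epsilon$. A bound within a larger constant factor would force the racks, and hence the links, to expand by a constant factor.

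**Remark 3.** The outcomes in Lemma 4 can be found by the resampling algorithm of Moser and Tardos (2010). The constant $C$ is large and has not been optimized. Prescribed performance is obtained by executing the reference fast enough, so the input bound depends on the instance. Unlike the protocol of Nikou et al. (2016), ours needs off-line knowledge of the initial configuration, and it covers only those trees that satisfy Assumption 2.

## 5. Sharpness of the Growth Condition

Feasibility alone gives Assumption 2 with $\alpha=0$. One might expect that a sufficiently large fixed margin would then be enough. This is false, even if any realization of the desired distances is accepted.

**Theorem 2.** Let $0\le\alpha<1$, $A>0$ and $\kappa\ge1$. There is a team satisfying Assumptions 1 and 2, with a common length $\Lambda_k=\Lambda$ and ranges $s_i=\kappa\Lambda$, and a number $\delta>0$ with the following property. No continuous motion from $p(0)$ that avoids collisions and preserves all links reaches a configuration with $\max_k|e_k^p|\le\delta$. In particular, no controller solves Problem 1 for sufficiently narrow steady-state bounds.

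*Proof.* Lemma 6 in Appendix A provides, for each large integer $B$, a connected graph with $\ln N\le CB\ln B$. It has two $c_0$-separated configurations whose links have length at most $\Lambda$, where $c_0$ and $\Lambda$ are absolute constants.

Set all Euler angles to zero and take $r=5\kappa\Lambda B^{-1/3}$. Assumption 1 holds for large $B$. Lemma 6 with $L=\kappa\Lambda$ excludes the motion.

It remains to check Assumption 2. Its left side vanishes if $xr<\Lambda$. Otherwise it is at most $C(xr)^3\le C\kappa^3x^3/B$. For $x\le N\Lambda/r$ we have $\ln^\alpha x\le(CB\ln B)^\alpha=o(B)$, which gives the required bound for large $B$. For larger $x$, the left side is constant and the right side increases. ∎

Since $\Lambda>2r$, Theorem 2 also rules out every range of the form (10) when $\alpha<1$.

## 6. Conclusions and Future Work

For equal spheres in free space, feasibility of a formation implies its reachability when the graph grows more slowly than the volume bound by a factor $\ln^\alpha x$ with $\alpha>12$. The sensing range needs only an arbitrarily small relative margin and an additive term independent of the team size. For $\alpha<1$, no fixed margin suffices in general.

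The range $1\le\alpha\le12$ remains open. Other open directions are bodies of very different sizes, bounds on the control effort, and replacing the off-line plan by local decisions.

## Appendix A

The notation of this appendix is local, and all constants are absolute.

**Lemma 6.** There are constants $c_0,\Lambda$ such that, for every large integer $B$, there are a connected graph with $\ln N\le CB\ln B$, two $c_0$-separated configurations $p(0),p^*$ with link lengths at most $\Lambda$, and $\delta>0$ with the following property. If a continuous motion with all link lengths at most $L$ leads from $p(0)$ to a configuration with $\max_k|e_k^p|\le\delta$, then at some time two agents are within distance $10LB^{-1/3}$.

The graph contains a six-dimensional scaffold, which must pass from one coordinate projection to the complementary one. We show that this forces $B$ solid blocks of different sizes to overlap. Step 3 adapts the use of stable values in Bonk and Kleiner (2002). Step 5 is related to the rigidity of product structures discussed by Kleiner et al. (2024).

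*Proof.* Put
$$n=B^{200B},\quad m=nB^{-3},\quad \zeta=nB^{-19},\quad \omega=B^{-36},\quad \ell_j=nB^{-38j},\quad \sigma=\omega\ell_B .$$

**Step 1: the graph.** Let $\Gamma=\sigma\mathbb Z^3\cap[0,2n]^3$. For large $B$ we have $|\Gamma|<\sigma$, so its points can be given distinct labels $\iota(a)\in\{0,\dots,\sigma-1\}$. Define
$$o(a)=\iota(a)\mathbf 1+3\sigma\pi(a)e_1,$$
where $\pi(a)\in\{0,1\}$ is the parity of the coordinate sum of $a/\sigma$. The graph has four parts.

*Scaffold.* Each $(a,b)\in\Gamma\times\Gamma$ is an agent, called a *node*. It is placed at $a+o(b)$ initially and at $b+o(a)$ in the target. Nodes adjacent in this six-dimensional grid are joined by a *wire*, which is a path of $\sigma$ links.

In each configuration, space the agents of a wire equally along the route that corrects the three coordinates in order. Each route is either a straight segment of length $\sigma$ or has length between $2\sigma$ and $6\sigma$.

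*Braces.* For each $a\in\Gamma$, the wires from $(a,0)$ to $(a,ne_1)$ form a straight chain with unit steps in the target. Link all second neighbors along this chain. The desired distances then force its ends to be $n$ apart. By compactness, for small $\delta$ the condition $\max_k|e_k^p|\le\delta$ forces them to be at least $n/2$ apart.

*Main solid.* A *solid of side $\beta$* is a copy of the grid graph on $\{0,\dots,\beta\}^3$. Take a solid of side $2n$, with its agent $x$ placed at $x$ in both configurations. For each $a\in\Gamma\cap[0,n]^3$, link the node $(a,a)$ to the agent $a+o(a)$ of this solid.

*Layers.* Subdivide $[0,n]^3\times[0,n]^3$ into cubes of side $m$, forming the *coarse grid*. A three-dimensional face is *horizontal* if all its directions belong to the first factor, *vertical* if all belong to the second, and *mixed* otherwise.

Write a mixed face as $P=z_P+E[0,m]^3$, where the columns of $E$ are coordinate vectors. The upper and lower $3\times3$ blocks of $E$ are partial permutation matrices, each with a zero row. Complete both to permutation matrices, and stack these to form $\Pi$.

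Number the pairs $(P,j)$, with $P$ mixed and $1\le j\le B$, by distinct positive integers $g(P,j)\le CB^{19}$. Define
$$z_{P,j}(\nu)=z_P+E\nu+\omega\Pi\nu+3g(P,j)\,\omega m\mathbf 1,\qquad \nu\in[0,m]^3 .$$
Then
$$\|z_{P,j}(\nu)-(z_P+E\nu)\|\le CnB^{-20}. \tag{11}$$
For $\nu\in\ell_j\mathbb Z^3\cap[0,m]^3$, the point $z_{P,j}(\nu)$ is a node. Link it to the corner $0$ of a new solid of side $\omega\ell_j$. In each configuration, translate that solid to the position of the node. These solids form the *layer* $(P,j)$.

**Step 2: feasibility.** We claim that each unit cube contains at most $C$ agents. The argument is the same in both configurations, so consider the initial one.

Each wire segment lies on an axis-parallel integer line. That line has a constant coordinate congruent to $\iota(b)$ modulo $\sigma$, for an endpoint $(a,b)$ of the wire. The wire also stays within $C\sigma$ of $a$. A given unit cube therefore allows only boundedly many choices of $(a,b)$. It meets boundedly many wires, and each contributes boundedly many agents.

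Within a layer, the first components of the nodes $z_{P,j}(\nu)$ are $\omega\ell_j$-separated. The solid at $(a,b)$ lies in $a+[0,5\omega\ell_j]^3$. Hence the solids of one layer have bounded overlap.

In a coordinate where the upper block of $E$ has a zero row, the whole layer lies in
$$m\mathbb Z+3g(P,j)\,\omega m+[0,2\omega m].$$
For distinct layers, these sets are at least $\omega m>1$ apart. Thus a unit cube meets at most three layers. The main solid adds boundedly many agents, which proves the claim.

We can now move the agents within their unit cubes to distinct points of a fixed finer lattice. In the target, the agents of the braced chains already occupy distinct integer points, and we leave them in place. Both configurations become $c_0$-separated, with link lengths at most a constant $\Lambda$. All agents lie in a cube of side $Cn$, so $N\le Cn^3$ and $\ln N\le CB\ln B$.

**Step 3: every solid covers a ball.** Suppose that a motion as in the lemma keeps all distances above $10LB^{-1/3}$. Applying this to an initial link gives $L\le CB^{1/3}$. Divide all positions by $L$. Links now have length at most $1$, and a volume comparison shows that
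$$\text{every ball of radius }R\ge3\text{ contains fewer than }B(R/3)^3\text{ agents}. \tag{12}$$

Fix a time. Multilinear interpolation of the node positions gives a $C$-Lipschitz map $h:[0,2n]^6\to\mathbb R^3$. Each solid similarly gives a $C$-Lipschitz map $\varphi:[0,\beta]^3\to\mathbb R^3$, whose image lies within distance $3$ of its agents. Let $\varphi_0$ be the map of the main solid, restricted to $[0,n]^3$. Its links to the scaffold give
$$\|\varphi_0(x)-h(x,x)\|\le C\sigma. \tag{13}$$

Call $y$ a *$\mu$-stable value* of $\varphi$ if every continuous map within uniform distance $\mu$ of $\varphi$ takes the value $y$. Considering translates of $\varphi$ shows that its image then contains $\mathcal B(y,\mu)$. Also, every point of $\mathcal B(y,\mu/2)$ is $\mu/2$-stable.

We claim that each of the maps $\varphi$, including $\varphi_0$ with $\beta=n$, has a $(c\beta/B)$-stable value. Tile $\mathbb R^3$ by cubes of side $\lambda=c_1\beta/B$, with $c_1$ small. Since $\beta\ge\sigma$, we have $\lambda\ge1$ for large $B$. Put $\mu=\lambda/10$.

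Suppose that no tile center $y$ is $\mu$-stable. For each center choose $\varphi_y$, within $\mu$ of $\varphi$, that omits $y$. Choose a cutoff $\psi_y$ with values in $[0,1]$, equal to $1$ on $\mathcal B(y,2\mu)$ and supported in $\mathcal B(y,3\mu)$. The map
$$\varphi+\sum_y(\psi_y\circ\varphi)(\varphi_y-\varphi)$$
is within $\mu$ of $\varphi$ and omits every center. Radial projection in each tile then gives a continuous map $\tilde\varphi$ into the two-dimensional skeleton of the tiling, within $C\lambda$ of $\varphi$.

This skeleton is covered by three families of relatively open sets of diameter at most $C\lambda$, pairwise disjoint within each family. One may take neighborhoods of the vertices, neighborhoods of the middle parts of the edges, and the open squares.

The Hex theorem (Gale, 1979) implies that, if three open sets cover a three-dimensional cube, one of them contains a path joining two opposite faces. Apply it to the preimages under $\tilde\varphi$ of the unions of the three families. We obtain a path across $[0,\beta]^3$ whose image under $\varphi$ has diameter at most $C\lambda$.

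Each integer cross-section traversed by this path has at least $\lambda^2$ lattice points within $C\lambda$ of it. Thus at least $\beta\lambda^2$ agents lie in one ball of radius $C\lambda$. By (12), $\beta\le CB\lambda=Cc_1\beta$. This is false for small $c_1$, which proves the claim.

**Step 4: mixed faces have degree zero.** Let $P$ be a mixed face, and let $y$ have distance at least $\zeta$ from $h(\partial P)$. We show that $\deg(h|_P,y)=0$.

Otherwise, (11) and homotopy invariance of the degree show that the image of $h\circ z_{P,j}$ contains $Y_0=\mathcal B(y,\zeta/2)$, for every $j$.

Suppose that a ball $Y_{j-1}\subseteq Y_0$ of radius at least $cB\ell_j$ has been found; this holds for $j=1$. Its center equals $h(z_{P,j}(\nu))$ for some $\nu$. Round $\nu$ to $\ell_j\mathbb Z^3$. The image of the solid attached there lies within $C\ell_j$ of that center, and hence inside $Y_{j-1}$. By Step 3, this image contains a ball $Y_j$ of radius
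$$c\,\omega\ell_j/B=cB\ell_{j+1}.$$

After $B$ steps, one point lies in the images of $B$ different solids. There are then $B$ agents within distance $3$ of it, contrary to (12).

**Step 5: two incompatible types.** Write $h(a,\cdot)$ for the set $h(\{a\}\times[0,n]^3)$, and define $h(\cdot,b)$ likewise. A time has *type I* if there are $a,a'\in m\mathbb Z^3\cap[0,n]^3$ such that $h(a,\cdot)$ and $h(a',\cdot)$ have diameters at most $nB^{-2}$ and are at least $2nB^{-2}$ apart. *Type II* is defined in the same way with two sets $h(\cdot,b)$ and $h(\cdot,b')$.

Both types define closed sets of times. They are incompatible, because they give contradictory bounds on $\|h(a,b)-h(a',b)\|$. We show that every time has one of them.

By Step 3, there is a ball of radius $cn/B$ consisting of $(cn/B)$-stable values of $\varphi_0$. The $\zeta$-neighborhood of the image under $h$ of the coarse two-dimensional skeleton has volume at most
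$$CB^{18}m^2\zeta=Cn^3B^{-7}.$$
We can therefore choose three such stable values outside this neighborhood, at mutual distances of at least $cn/B$.

For each chosen value $y$, some three-dimensional coarse face has nonzero degree over $y$. Suppose otherwise. A map $S^2\to S^2$ of degree zero is null-homotopic, so $h$ can be changed by at most $Cm$ inside each such face to omit $y$, without changing it on the boundary.

Choose a continuous staircase $(\psi_1,\psi_2):[0,n]\to[0,n]^2$ along the lines of the grid of mesh $m$, with $|\psi_i(x)-x|\le m$. Applying it to each coordinate of $x\in[0,n]^3$ gives a map into the coarse three-dimensional skeleton, within $Cm$ of $x\mapsto(x,x)$. Compose it with the modified $h$. By (13), the result is within $Cm$ of $\varphi_0$, and it omits $y$. This contradicts stability.

By Step 4, a face of nonzero degree is horizontal or vertical. Suppose that it is $F\times\{b\}$. For a neighboring coarse vertex $b'$, the oriented degrees of the faces of $F\times[b,b']$ sum to zero. All these faces except $F\times\{b\}$ and $F\times\{b'\}$ are mixed. Hence the degree is the same nonzero integer for every coarse vertex $b$.

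For a vertex $a$ of $F$, it follows that $h(a,\cdot)\subseteq\mathcal B(y,Cm)$. A vertical face similarly gives $h(\cdot,b)\subseteq\mathcal B(y,Cm)$ for some $b$. Two of the three chosen values yield faces of the same kind. Since $Cm\ll nB^{-2}\ll n/B$, the time has type I or type II.

The time interval is connected, so the type is constant. Initially, the nodes $(0,b)$ and $(ne_1,b)$ are at least $n/(2L)>nB^{-2}$ apart for every $b$, which excludes type II. At the final time, the braces keep $(a,0)$ and $(a,ne_1)$ at least $n/(2L)$ apart for every $a$, which excludes type I. This contradiction completes the proof. ∎
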